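\documentclass[preprint,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\mbb}{\mathbb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\begin{document}
\begin{frontmatter}
\title{Coalitional control: first-order optimal switching and performance bounds under hard constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines, to first order, the best trade-off between regulation and cooperation that coalitional control can achieve. The setting is an unconstrained, uniformly stabilizable linear network of bounded degree, with quadratic cost and independent noises, in which each partition is chosen before the current measurement. Every partition has a static loss, given by an explicit characteristic function, that no policy can avoid, whatever its memory, nonlinearity or signalling. A linear controller that redraws the partition at every step attains this loss up to a term quadratic in the rate at which links are cut, once that rate is small. The optimal excess cost per subsystem is therefore $\nu+O(\nu^2)$, where $\nu$ is the value of a static partitioning problem. This holds for periodic networks, and for arbitrary networks with an unknown noise profile, provided that $\nu$ is small and the centralized gain is nondegenerate on every link. In an example, a dwell time of two steps already loses first-order optimality. We then treat noise-free networks of polynomial growth under hard constraints. Any robustly safe decentralized law can be upgraded to a coalitional predictive controller whose loss is bounded by a weighted cut. The bound is linear in the severed couplings, and this cannot be improved in general. Every equilibrium of a coalition-forming game minimizes the bound within a factor of two.
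\end{abstract}
\end{frontmatter}

\section{Introduction}

Coalitional control operates a large network of coupled subsystems without paying permanently for centralization. Local controllers merge into groups, each group acts as one controller, and the grouping is revised over time \citep{MMJ14,FMC17,FDM18}.

One optimization problem lies behind all such schemes: choose the inputs and the partitions jointly so as to minimize a regulation cost plus a cost of cooperation. \citet{BT20} state this problem and judge it intractable. They replace it by a robust model predictive control (MPC) scheme and a consensus game, and obtain feasibility and stability under a dwell time. In their simulations, performance is not even monotone under refinement of the partition, which they leave as a subject for research. To our knowledge the optimum is still unknown. The survey of \citet{RLD25} stresses that partitions have to be evaluated a posteriori. \citet{DHC26} bound the finite-horizon gap to centralized MPC by a mismatch computed online, but do not compare with the best coalitional policy.

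The obstacle is not only combinatorial. Separate coalitions can signal through the plant, so optimal laws may be nonlinear \citep{Wit68}, and members carry information from one coalition to the next. Exact solutions need special information patterns. One example is one-step-delay sharing \citep{SA74,KS74}. Another is partial nestedness, under which \citet{YZ26} optimize communication and control jointly. Beyond such patterns there are computable lower bounds \citep{LB17}, and constant-factor solutions for a scalar plant with two controllers \citep{PS13}. Exponentially near-optimal controllers are known when every subsystem reads a neighbourhood centred on itself \citep{SLQ23,ZM26}. Disjoint coalitions do not offer this, because some members always sit on a boundary.

We show that switching itself removes the obstacle. A subsystem on a boundary now was probably inside a coalition one step ago, and there it learned everything about its surroundings except the newest noise. Fast switching thus imitates network-wide one-step-delay sharing, although no data cross a current boundary. There are three contributions.
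\begin{itemize}
\item In Section~\ref{sec:lottery}, we consider unconstrained, uniformly stabilizable networks with independent noises. For a given distribution of partitions with small cut rate $p$, we find the optimal cost up to $O(p^2)$ per unit of noise variance. The lower bound covers every policy that chooses its partition before the current measurement. The upper bound is attained by an explicit linear controller. No weak coupling is assumed, and the graph need only have bounded degree.
\item In Section~\ref{sec:selection}, we optimize over the partitions as well. For periodic networks, and for arbitrary networks with an unknown noise profile, the optimal excess cost is $\nu+O(\nu^2)$, where $\nu$ is the value of a static problem. Here $\nu$ must be small and the centralized gain nondegenerate on every link.
\item In Section~\ref{sec:hard}, we turn to the noise-free problem with hard constraints, on graphs of polynomial growth. Given a robustly safe decentralized law, we construct a coalitional MPC scheme whose loss against the centralized constrained optimum is bounded by a weighted cut. This result is sharp only up to a constant factor.
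\end{itemize}
Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:examples} contains two examples, and the Appendix contains the proofs.

\emph{Notation}: $|x|$ is the Euclidean norm, $|x|_H^2=x^\top Hx$, and $|x|_\infty=\max_i|x_i|$ is the largest norm of a subsystem component. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. One number $L\ge2$ bounds all the data. The symbol $C_L$ denotes a constant that depends only on $L$, and $a\lesssim b$ means $a\le C_Lb$. In particular, these constants do not depend on the number or the dimensions of the subsystems, or on the sizes of the coalitions.

\section{Problem statement and preliminaries}\label{sec:prelim}

\subsection{The network of subsystems}

Subsystem $i\in\mc M=\{1,\dots,M\}$ obeys
\begin{equation}\label{eq:sys}
x_i^+=A_{ii}x_i+B_iu_i+\sum_{j\ne i}A_{ij}x_j+w_i ,
\end{equation}
or collectively $x^+=Ax+Bu+w$. Let $a_{ij}=\max\{\|A_{ij}\|,\|A_{ji}\|\}$ for $i\neq j$. If $a_{ij}>0$ we call $\{i,j\}$ a \emph{link} and write $i\sim j$. The stage cost is $\ell=\sum_i\ell_i$, with $\ell_i=x_i^\top Q_ix_i+u_i^\top R_iu_i$. We write $Q=\diag(Q_i)$, $R=\diag(R_i)$, $z_i=(x_i,u_i)$ and $G=[A\ \ B]$.

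\begin{assumption}[Uniform bounds]\label{as:bounds}
Each subsystem has at most $L$ links, $\|A\|,\|B\|\le L$, and $I\preceq Q_i,R_i\preceq LI$.
\end{assumption}

\begin{assumption}[Uniform stabilizability]\label{as:stab}
The Riccati equation of $(A,B,Q,R)$ has a stabilizing solution $P\preceq LI$.
\end{assumption}

\begin{assumption}[Noise]\label{as:noise}
The vectors $w_i(k)$ are mutually independent, with mean zero and covariance $W_i$. The initial state is $x(0)=w(-1)$.
\end{assumption}

The noise need not be Gaussian, and the individual subsystems need not be stabilizable. Define
\[
W=\diag(W_i),\qquad H=R+B^\top PB,\qquad N=B^\top PA,\qquad K=-H^{-1}N .
\]
The centralized optimal law is $u=Kx$, and its average cost is $\tr PW$.

\subsection{Coalitions, partitions and policies}

A \emph{partition} $\C$ is a family of disjoint non-empty \emph{coalitions} $c\subseteq\mc M$ that cover $\mc M$. The coalition containing $i$ is $c(i)$, and a link is \emph{cut} if its ends lie in different coalitions. For a matrix $Y$ with blocks indexed by subsystems, $Y_{cc}=[Y_{ij}]_{i,j\in c}$. The matrix $\inn_\C(Y)$ keeps the blocks with $c(i)=c(j)$ and sets the others to zero, and $\out_\C(Y)=Y-\inn_\C(Y)$.

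\begin{definition}[Coalitional policy]\label{def:policy}
All controllers share a random seed, independent of the noise. The partition $\C(k)$ is public, and is any measurable function of the seed and of all states and inputs up to time $k-1$. At time $k$ the members of $c\in\C(k)$ pool their current states and everything they have learned so far. They choose $u_c(k)$ as any measurable function of these data, the seed and the partitions used so far, and they may remember all of it.
\end{definition}

\subsection{Coalitional control problem}

Let $J(\C)\in[0,\infty]$ be the practical cost of operating in the partition $\C$ for one step. It is arbitrary, except that it is finite for some $\C$. Infinite values express restrictions such as a limit on coalition size. The \emph{excess cost} of a policy is
\begin{equation}\label{eq:excess}
\mc E=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\E\bigl[\ell(x(k),u(k))+J(\C(k))\bigr]-\tr PW .
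\end{equation}
Minimizing $\mc E$ is the stationary counterpart of the bi-criteria problem of \citet{BT20}. Section~\ref{sec:hard} returns to their constrained, noise-free formulation.

\section{Optimal control for a given distribution of partitions}\label{sec:lottery}

Assumptions~\ref{as:bounds}--\ref{as:noise} hold throughout this section and the next.

\subsection{The value of a coalition}

Suppose that coalition $c$ solves a one-step predictive control problem with terminal cost $P$, taking all other states and inputs to be zero. Its solution is $u_c=-H_{cc}^{-1}N_{cc}x_c$. We collect these gains, and their deviation from $K$, as
\[
K_\C=-\inn_\C(H)^{-1}\inn_\C(N),\qquad D_\C=K-K_\C .
\]

\begin{definition}[Static loss and coalition value]
The \emph{static loss} of $\C$ is
\[
\tau(\C)=\tr(D_\C^\top HD_\C W)=\sum_j\tau_j(\C),\qquad \tau_j(\C)=\tr\bigl((D_\C^\top HD_\C)_{jj}W_j\bigr).
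\]
The \emph{value} of a coalition is $v(c)=\tr(N_{cc}^\top H_{cc}^{-1}N_{cc}W_{cc})$.
\end{definition}

\begin{lemma}[Characteristic function]\label{lem:value}
For every partition, $\inn_\C(HD_\C)=0$ and
\[
\tau(\C)=v(\mc M)-\sum_{c\in\C}v(c).
\]
Refining $\C$ cannot decrease $\tau(\C)$. Moreover $\tau_j(\C)\ge\sum_{i\notin c(j)}k_{ij}$, where $k_{ij}=\|K_{ij}W_j^{1/2}\|_F^2$.
\end{lemma}

Thus $v$ defines a superadditive cooperative game. Although the coalitions remain coupled, the value of one does not depend on how the others are arranged.

\subsection{A lower bound for all policies}

A \emph{lottery} $\mu$ is a probability distribution on the partitions with finite $J$. A policy has \emph{frequency} $\mu$ if $T^{-1}\sum_{k<T}\Pr(\C(k)=\C)\to\mu(\C)$ for every $\C$.

\begin{proposition}[Unavoidable loss]\label{prop:lower}
Every coalitional policy satisfies $\mc E\ge\min_\C[\tau(\C)+J(\C)]$. If it has frequency $\mu$, then $\mc E\ge\E_\mu[\tau+J]$. Both bounds remain true if all states and inputs up to time $k-1$ are broadcast free of charge at time $k$.
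\end{proposition}

The proof is the classical argument for static teams and one-step-delay sharing \citep{Rad62,SA74,KS74}. The new point is that the bound can be attained, to first order, without the broadcast.

\subsection{Switching controller and algorithm}

If the broadcast were available, the optimal input would be $K_{\C(k)}x(k)+D_{\C(k)}Gz(k-1)$. The first term is available within the current coalitions. We let the \emph{previous} coalitions compute as much of the second term as they can:
\begin{equation}\label{eq:law}
u(k)=K_{\C(k)}x(k)+\inn_{\C(k-1)}\bigl(D_{\C(k)}G\bigr)z(k-1),\qquad z(-1)=0 .
\end{equation}

\begin{alg}[Controller for subsystem $i$]\label{alg:switch}~

\textbf{Initial data}: the matrices $G$, $H$ and $N$; partitions $\C(k)$ drawn independently from $\mu$ using the seed; a stored vector $g_i=0$.

\textbf{Online routine}:
\begin{enumerate}
\item At time $k$, join the coalition $c\in\C(k)$ that contains $i$, and share $x_i$ and $g_i$ within it.
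\item With the other members, compute and apply $u_c=-H_{cc}^{-1}N_{cc}x_c+g_c$.
\item Store $g_i=\sum_{j\in c}(D_{\C(k+1)}G)_{ij}z_j$, wait one step, and return to Step 1.
\end{enumerate}
\end{alg}

Each subsystem carries one vector, of the dimension of its input, from one coalition to the next. The gains do not depend on $W$. They are computed from the model of the whole network, but online data are shared only within coalitions.

\subsection{Closed-loop properties}

The \emph{cut rate} of a lottery is
\[
p(\mu)=\max_{i\sim j}\ a_{ij}\Pr\nolimits_\mu\bigl(c(i)\ne c(j)\bigr).
\]
It is small when strong links are rarely cut. A single partition may still sever many strong links.

\begin{theorem}[First-order optimality]\label{thm:main}
Suppose that Assumptions~\ref{as:bounds}--\ref{as:noise} hold. There is $p_0>0$, depending only on $L$, with the following property. If $p=p(\mu)\le p_0$, then Algorithm~\ref{alg:switch} keeps $\E|x(k)|^2$ bounded, and its excess cost satisfies
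\begin{equation}\label{eq:main}
\E_\mu[\tau+J]\ \le\ \mc E\ \le\ \E_\mu[\tau+J]+C_L\,p^2\tr W .
\end{equation}
It is therefore within $C_Lp^2\tr W$ of the best coalitional policy of frequency $\mu$. Moreover, every lottery satisfies $\E_\mu\tau_j\lesssim p(\mu)\tr W_j$.
\end{theorem}

Roughly, the law~\eqref{eq:law} departs from the delayed-sharing law only where two consecutive partitions are both cut, and this explains the order $p^2$. The proof does not use spatial decay of $K$, so it also covers graphs of exponential growth. Lotteries with bounded coalitions and arbitrarily small cut rate exist on every strongly hyperfinite class of graphs. Such classes include meshes, trees and planar graphs of bounded degree \citep{Ele21}. Related geometry governs local coordination games \citep{HRT26}.

\section{Selection of the system partitions}\label{sec:selection}

We now let the policy choose its partitions freely. To apply Theorem~\ref{thm:main} we must show that some optimal lottery has a small cut rate. We do so in two cases, writing $\mc E^*$ for the optimal excess cost per subsystem.

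\paragraph{Case (a): arbitrary network, unknown noise profile}
The noise at subsystem $j$ is $\sqrt{t_j}\,w_j$, where the unknown profile satisfies $t_j\ge0$ and $\sum_jt_j=M$. Here $\mc E^*$ is the infimum over policies of $\sup_t\mc E/M$. We put $m=1$ and
\[
\nu=\min_\mu\Bigl\{\max_j\E_\mu\tau_j+\E_\mu J/M\Bigr\},
\]
which is a linear program in $\mu$.

\paragraph{Case (b): periodic network, known noise}
A group of permutations of $\mc M$ leaves $A$, $B$, $Q$, $R$, $W$ and $J$ invariant, and each of its orbits has at least $M/m$ elements. Identical subsystems on a ring or a torus have $m=1$. Here $\mc E^*$ is the infimum over policies of $\mc E/M$, and
\[
\nu=\frac1M\min_\C\Bigl\{v(\mc M)-\sum_{c\in\C}v(c)+J(\C)\Bigr\}.
\]

\begin{assumption}[Every link matters]\label{as:nondeg}
We have $\tr W_j\le L$ for all $j$. For some $\gamma>0$, every link satisfies $\max\{k_{ij},k_{ji}\}\ge\gamma a_{ij}$.
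\end{assumption}

\begin{theorem}[Optimal coalitional cost]\label{thm:opt}
Suppose that Assumptions~\ref{as:bounds}--\ref{as:nondeg} hold. In either case, if $m\nu/\gamma\le p_0$, then
\[
\nu\ \le\ \mc E^*\ \le\ \nu+C_L(m\nu/\gamma)^2 .
\]
The upper bound is attained by Algorithm~\ref{alg:switch}. In case (a) it uses an optimal lottery. In case (b) it uses uniformly random images of one optimal partition under the group.
\end{theorem}

To first order, then, nothing is gained from nonlinear laws, signalling, longer memory, or partitions adapted to the past. What remains is to find an optimal coalition structure for the game $v$. That problem is combinatorial, and we do not claim an efficient algorithm for it.

\begin{remark}
On a $d$-dimensional mesh, let $J$ be zero when all coalitions have at most $s$ members and infinite otherwise. Randomly shifted cubes have cut rate $O(s^{-1/d})$, so $\nu=O(s^{-1/d})$ by Theorem~\ref{thm:main}. For fixed $L$, $d$, $m$ and $\gamma$, we obtain $\mc E^*=\nu\,(1+O(s^{-1/d}))$ as $s$ grows, uniformly in $M$.
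\end{remark}

\begin{remark}
For a non-periodic network with known noise, the best static partition may be unique. Proposition~\ref{prop:lower} and Theorem~\ref{thm:main} then still bracket the optimum, but the bounds need not meet. Proposition~\ref{prop:lower} also does not cover partitions selected from the current measurement, since such a selection itself transmits fresh information.
\end{remark}

\section{Coalitional MPC with hard constraints}\label{sec:hard}

Now let $w=0$, let $x=x(0)$ be given, and impose $x_i\in\mbb X_i$ and $u_i\in\mbb U_i$. For a trajectory $z$, write $V(z)=\sum_k\ell(z(k))$. Let $V^*(x)$ be the centralized constrained optimum. The practical cost now depends on the state:
\[
J(\C,x)=\sum_i\phi_i(c(i))\,|x_i|^2,\qquad 0\le\phi_i\le L .
\]
Assumptions~\ref{as:stab}--\ref{as:nondeg} are replaced by the next two.

\begin{assumption}[Constraints and growth]\label{as:growth}
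The sets $\mbb X_i$ and $\mbb U_i$ are compact, convex and contain the origin, and $|x_i|\le L$ on $\mbb X_i$. The graph of links is connected, and each of its balls of radius $r$ contains at most $L(1+r)^L$ subsystems.
\end{assumption}

\begin{assumption}[Safe decentralized law]\label{as:safe}
There are sets $\Omega_i\ni0$ and maps $\kappa_i$, with $|\kappa_i(\xi_i)|\le L|\xi_i|$, such that the following holds. Every solution of $\xi^+=A\xi+B\kappa(\xi)+h$ with $\xi(0)\in\Omega=\prod_i\Omega_i$ and $|h(k)|_\infty\le1/L$ satisfies $\xi_i(k)\in\mbb X_i$, $\kappa_i(\xi_i(k))\in\mbb U_i$ and
\[
|\xi(k)|_\infty\le L\sum_{r=0}^k(1-1/L)^r\,|h(k-1-r)|_\infty,\qquad h(-1):=\xi(0).
\]
\end{assumption}

For example, the assumption holds if positively homogeneous admissible laws map each $\Omega_i\subseteq\mbb X_i$ into a uniformly contracted copy of itself for all neighbour states in $\prod_j\Omega_j$, where the $\Omega_i$ are convex and have uniform inner and outer radii. This is the usual invariance requirement of decentralized tube MPC, with a margin. The law $\kappa$ may perform poorly.

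\subsection{Predictive controller for a coalition}

Tube MPC \citep{MSR05} reserves part of the constraint sets for rejecting errors. \citet{BT20} reserve the same fraction for all members of a coalition. We let the fraction decay with the distance from the cut. For a small $\delta>0$ that depends only on $L$, define
\[
b_i=\sum_{j\notin c(i)}a_{ij},\qquad \theta_i=\min\Bigl\{1,\ \delta^{-1}\max_je^{-\delta\dist(i,j)}b_j\Bigr\}.
\]
The grand coalition simply applies the centralized optimum. For every other partition all $\theta_i$ are positive.

Coalition $c$ plans with a fictitious state $y_{ij}$ for each link from $i\in c$ to $j\notin c$. It solves the convex problem
\begin{equation}\label{eq:plan}
\begin{aligned}
\min\ &\sum_{k=0}^\infty\sum_{i\in c}\Bigl[\ell_i(\bar x_i,\bar u_i)+\theta_i\sum_j|y_{ij}|^2\Bigr]\\
\text{s.t. }&\bar x_i^+=\sum_{j\in c}A_{ij}\bar x_j+B_i\bar u_i+\sum_{j\notin c}A_{ij}y_{ij},\\
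&\bar x_c(0)=x_c(0),\quad \bar x_i\in\mbb X_i,\quad\bar u_i\in\mbb U_i,\quad y_{ij}\in\mbb X_j .
\end{aligned}
\end{equation}
By the principle of optimality, the plan can equally be generated in receding horizon from the nominal state $\bar x_c$. Subsystem $i$ applies
\begin{equation}\label{eq:blend}
u_i=(1-\theta_i)\bar u_i+\theta_i\kappa_i(\xi_i),\qquad\text{where }\ x_i=(1-\theta_i)\bar x_i+\theta_i\xi_i\ \text{ defines }\xi_i .
\end{equation}
This is a form of interpolation-based control \citep{BCL03} with weights graded in space. The partition is held fixed, and the coalitions exchange no plans.

\subsection{Closed-loop properties}

Define the local energies and the weighted cut
\[
e_i(x)=\sum_je^{-\delta\dist(i,j)}|x_j|^2,\qquad
\Psi(\C,x)=\sum_i\bigl[b_i+\phi_i(c(i))\bigr]e_i(x).
\]

\begin{theorem}[Feasibility and performance]\label{thm:hard}
Suppose that Assumptions~\ref{as:bounds}, \ref{as:growth} and \ref{as:safe} hold. For every partition $\C$ and every $x\in\Omega$, the problems~\eqref{eq:plan} are feasible. The closed loop under~\eqref{eq:blend} satisfies all constraints, obeys $\sum_k|x(k)|^2\lesssim|x|^2$, and has
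\[
V(z)+\sum_{k=0}^\infty J(\C,x(k))\ \le\ V^*(x)+C_L\Psi(\C,x).
\]
\end{theorem}

The growth bound gives $\sum_ie_i(x)\lesssim|x|^2\le V^*(x)$. On a $d$-dimensional mesh with $\phi_i=0$, averaging over shifted cubes therefore yields a partition into coalitions of at most $s$ members whose cost is $(1+O(s^{-1/d}))V^*(x)$, uniformly in $M$.

\subsection{Coalition forming}

Let the admissible coalitions form a family that contains the singletons and is closed under taking non-empty subsets. Let each $\phi_i(c)$ be nondecreasing in $c$. In a \emph{move}, the members of an admissible set $F$ leave their coalitions and form the coalition $F$. The move is accepted if it strictly decreases $\Psi(\cdot,x)$. A partition is an \emph{equilibrium} if no move is accepted.

\begin{proposition}[Price of anarchy]\label{prop:game}
Every sequence of accepted moves is finite. Every equilibrium $\C$ satisfies $\Psi(\C,x)\le2\Psi(\mc D,x)$ for all admissible partitions $\mc D$.
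\end{proposition}

The argument is that for expansion moves in \citet{BVZ01}. With Theorem~\ref{thm:hard}, it gives every equilibrium a closed-loop performance guarantee.

\section{Illustrative examples}\label{sec:examples}

\subsection{The exact trade-off on a torus, and the cost of a dwell time}

On the $d$-dimensional torus of side $n$, let $x_i=(r_i,q_i)$ and
\[
r_i^+=u_i-a\sum_{j\sim i}q_j+\eta_i,\qquad q_i^+=\alpha q_i+\omega_i,\qquad a>0,\quad 0<\alpha<1 .
\]
The noises $\omega_i$ and $\eta_i$ are independent and Gaussian, with variances $1$ and $(2da)^2$. Take $Q=I$, $R=I$, and charge for each ordered pair of partners, so that $J(\C)=\rho\sum_{c\in\C}|c|(|c|-1)$. Then $H=2I$ and $(Kx)_i=\frac a2\sum_{j\sim i}q_j$. Hence $\tau(\C)$ is $a^2$ times the number of cut links.

\begin{proposition}\label{prop:torus}
Let $\nu_0=(d+1)(a^{2d}\rho)^{1/(d+1)}$. As $\rho\to0$, uniformly in $n\ge1+1/\rho$,
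\[
\mc E^*=\nu_0+O(\rho^{2/(d+1)}).
\]
In contrast, let the partitions be chosen independently of the state, and let each be held for at least two steps. Then, for small $\rho$ and any control laws,
\[
\mc E/M\ge(1+\alpha^2/4)^{d/(d+1)}\nu_0-\rho .
\]
\end{proposition}

First-order optimality is achieved by cubes of side about $(a^2/\rho)^{1/(d+1)}$, shifted at every step. Fixed partitions, and all such schedules with a dwell time, miss the leading constant.

\subsection{Hard constraints make the loss linear in the couplings}

Take any graph satisfying Assumption~\ref{as:growth}, with symmetric weights such that $\sum_ja_{ij}\le1/2$. Let $Q=I$, $R=I$ and
\[
r_i^+=u_i+4q_i-\sum_ja_{ij}q_j,\qquad q_i^+=0,\qquad |r_i|,|q_i|\le1,\quad|u_i|\le5 .
\]
Assumption~\ref{as:safe} holds for large enough $L$, with $\kappa_i=-4q_i$ and $\Omega_i=\mbb X_i$. Start from $r_i=0$ and $q_i=1$ for all $i$, and put $\beta_i=4-\sum_ja_{ij}\ge7/2$. The best regulation cost compatible with a given $r(1)$ is
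\[
M+\sum_i\bigl[(r_i(1)-\beta_i)^2+r_i(1)^2\bigr].
\]
Each bracket is convex. Its constrained minimum is at $r_i(1)=1$, where its slope is at most $-3$.

Now fix a partition, and any coalitional law that is safe from all of $\Omega$ under that partition. Coalition $c$ cannot rule out that $q_j=-1$ outside $c$, which would raise $r_i(1)$ by $2b_i$. It must therefore produce $r_i(1)\le1-2b_i$. Its total loss is at least $\sum_i(6b_i+\phi_i)$, and since $e_i\lesssim1$ this is at least a constant multiple of $\Psi(\C,x)$. So Theorem~\ref{thm:hard} is sharp up to its constant, for every such graph and every partition.

Without the constraint on $r_i$, ignoring the outside neighbours would increase the regulation cost by only $\frac12\sum_ib_i^2$. An active state constraint thus changes the price of a weak cut from quadratic to linear.

\section{Conclusions}

For unconstrained networks with independent noises and partitions chosen before the current measurement, the coalitional control problem reduces to first order to a cooperative game with an explicit characteristic function. The reduction holds for every lottery of small cut rate, and it gives the overall optimum in the two cases of Theorem~\ref{thm:opt}. The controller that attains it switches at every step, because switching is what moves information across boundaries. Under hard constraints we obtained a cut bound that is sharp up to a constant, assuming polynomial growth and a safe decentralized law. The exact leading constant under constraints remains open.

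\appendix
\section{Proofs}

Under Assumptions~\ref{as:bounds} and~\ref{as:stab} we have $H\succeq I$ and $\|H\|,\|N\|,\|K\|\lesssim1$. The matrix $\Phi=A+BK$ satisfies $\Phi^\top P\Phi\preceq P-I\preceq(1-1/L)P$, and $I\preceq P\preceq LI$. Hence
\begin{equation}\label{eq:decay}
\sum_{k\ge0}\|\Phi^k\|\lesssim1 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:value}}

Since $K_\C$ is block diagonal over $\C$,
\[
\inn_\C(HD_\C)=-\inn_\C(N)-\inn_\C(H)K_\C=0 .
\]
Let $Y$ be block diagonal over $\C$. Then so is $YW$, and therefore $\tr(Y^\top HD_\C W)=0$. Applying this to $K_\C-Y$ gives
\[
\tr\bigl((K-Y)^\top H(K-Y)W\bigr)=\tau(\C)+\tr\bigl((K_\C-Y)^\top H(K_\C-Y)W\bigr).
\]
The choice $Y=0$ yields $v(\mc M)=\tau(\C)+\sum_cv(c)$. The choice $Y=K_{\mc D}$, for a refinement $\mc D$ of $\C$, yields $\tau(\mc D)\ge\tau(\C)$. The last claim holds because $H\succeq I$ and $(D_\C)_{ij}=K_{ij}$ for $i\notin c(j)$. \qed

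\subsection{Proof of Proposition~\ref{prop:lower}}

We may assume that $\mc E<\infty$, so that all second moments are finite. Put $\tilde u=u-Kx$. The Riccati equation gives
\begin{equation}\label{eq:square}
\sum_{k<T}\E\ell=T\tr PW+\sum_{k<T}\E|\tilde u(k)|_H^2+\E|x(0)|_P^2-\E|x(T)|_P^2 .
\end{equation}
Since the average cost is finite, $\E|x(T)|^2$ is bounded along a subsequence. Hence
\begin{equation}\label{eq:liminf}
\mc E\ge\liminf_{T\to\infty}\frac1T\sum_{k<T}\E\bigl[|\tilde u(k)|_H^2+J(\C(k))\bigr].
\end{equation}

Condition on the seed and on all states and inputs up to time $k-1$. This fixes $\C=\C(k)$ and $\hat x=Gz(k-1)$. We have $x(k)=\hat x+w$, where $w=w(k-1)$ is independent of the conditioning. Write
\[
\tilde u(k)=-D_\C w+\chi,\qquad \chi=u(k)-K\hat x-K_\C w .
\]
For each coalition $c$, the vector $\chi_c$ is a function of $w_c$ alone. By Lemma~\ref{lem:value}, $(HD_\C w)_c$ is a linear function of the components of $w$ outside $c$. It therefore has mean zero and is independent of $\chi_c$. So the cross term vanishes, and the conditional mean of $|\tilde u(k)|_H^2$ is $\tau(\C)+\E|\chi|_H^2\ge\tau(\C)$. Substituting in~\eqref{eq:liminf} proves both bounds. \qed

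\subsection{Two estimates for random partitions}

The following calculus is an averaged form of the differential norms used in operator algebras \citep{BC91}.

\begin{lemma}\label{lem:comm}
Let $\C$ and $\C'$ be drawn independently from $\mu$, and let $p=p(\mu)$. For every fixed vector $\zeta$ and every fixed partition $\mc D$,
\begin{align}
\E|D_\C\zeta|^2&\lesssim p|\zeta|^2,\label{eq:one}\\
\E|\out_{\mc D}(D_\C G)\zeta|^2&\lesssim p|\zeta|^2,\label{eq:oneb}\\
\E|\out_{\C'}(D_\C G)\zeta|^2&\lesssim p^2|\zeta|^2 .\label{eq:two}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: random signs.} Give the coalitions of $\C$ independent uniform signs $\sigma$. On any direct sum of Hilbert spaces indexed by subsystems, let $S$ multiply the $i$th component by the sign of $c(i)$. Define $S'$ from $\C'$ in the same way, with independent signs $\sigma'$. Then $S$ and $S'$ are independent commuting isometries. Put $\partial Y=SY-YS$ and $\partial'Y=S'Y-YS'$. Averaging over the signs only gives
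\begin{equation}\label{eq:signs}
\inn_\C(Y)=\E_\sigma[SYS],\qquad\out_\C(Y)=\E_\sigma[S\,\partial Y].
\end{equation}
Call a deterministic operator $Y$ \emph{regular} if, for all fixed $\zeta$,
\[
\|Y\|\lesssim1,\qquad\E|(\partial Y)\zeta|^2\lesssim p|\zeta|^2,\qquad\E|(\partial'\partial Y)\zeta|^2\lesssim p^2|\zeta|^2 .
\]
Any $Y$ with $\|Y\|\lesssim1$ and $\|Y_{ij}\|\le a_{ij}$ for $i\ne j$ is regular. Indeed, $(\partial Y)_{ij}$ has norm at most $2a_{ij}$ and vanishes unless $\C$ cuts the link. Likewise $(\partial'\partial Y)_{ij}$ has norm at most $4a_{ij}$ and vanishes unless both partitions cut it. The Cauchy--Schwarz inequality over the at most $L$ neighbours gives the bounds $4L^3p|\zeta|^2$ and $16L^2p^2|\zeta|^2$.

Sums of two regular operators are regular. So are their products, and so is the inverse of a regular $Y$ when $\|Y^{-1}\|\lesssim1$. This follows from the identities
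\begin{align*}
\partial(XY)&=(\partial X)Y+X\partial Y,\\
\partial'\partial(XY)&=(\partial'\partial X)Y+(\partial X)(\partial'Y)+(\partial'X)(\partial Y)+X\partial'\partial Y,\\
\partial(Y^{-1})&=-Y^{-1}(\partial Y)Y^{-1},\\
\partial'\partial(Y^{-1})&=Y^{-1}\bigl[(\partial'Y)Y^{-1}\partial Y+(\partial Y)Y^{-1}\partial'Y-\partial'\partial Y\bigr]Y^{-1}.
\end{align*}
In a term that contains both $\partial$ and $\partial'$ on different factors, condition on the random factor on the right. By independence, each of the two factors then contributes $O(p)$ to the mean square.

\emph{Step 2: $P$ is regular.} On square-summable sequences $z=(x,u)$, define
\[
(\mc Tz)(0)=x(0),\qquad(\mc Tz)(k+1)=x(k+1)-Ax(k)-Bu(k).
\]
Let $\mc Q$ apply $\diag(Q,R)$ at each time. By Step 1, the operators $\mc T$, $\mc T^\top$ and $\mc Q^{-1}$ are regular, and hence so is $Y=\mc T\mc Q^{-1}\mc T^\top$.

Solving $\mc Tz=f$ with $u=Kx$ gives, by~\eqref{eq:decay}, a right inverse of $\mc T$ with norm $\lesssim1$. Therefore $|\lambda|\lesssim|\mc T^\top\lambda|$ for all $\lambda$, and so $\|Y^{-1}\|\lesssim1$. The minimum of $\langle z,\mc Qz\rangle$ subject to $\mc Tz=f$ is $\langle f,Y^{-1}f\rangle$. For $f=\iota x:=(x,0,0,\dots)$ this minimum is $x^\top Px$. Thus $P=\iota^\top Y^{-1}\iota$ is regular. It follows that $H$, $N$ and $K$ are regular. The matrix $G$ is regular by Step 1.

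\emph{Step 3: the estimates.} Put $H_\C=\inn_\C(H)$, so that $H_\C\succeq I$. By~\eqref{eq:signs} and $HK=-N$,
\begin{equation}\label{eq:Dform}
H_\C D_\C=H_\C K-\inn_\C(HK)=\E_\sigma[SH\,\partial K].
\end{equation}
Jensen's inequality now gives~\eqref{eq:one}.

For~\eqref{eq:oneb}, write $\out_{\mc D}(D_\C G)$ as the average of $D_\C G-\tilde SD_\C G\tilde S$ over the sign operators $\tilde S$ of $\mc D$. Then apply~\eqref{eq:one} to $G\zeta$ and to $G\tilde S\zeta$.

For~\eqref{eq:two}, it suffices by~\eqref{eq:signs} and Jensen's inequality to bound the mean square of
\[
\partial'(D_\C G)\zeta=D_\C(\partial'G)\zeta+(\partial'D_\C)G\zeta .
\]
The first term has mean square $\lesssim p^2|\zeta|^2$, by conditioning on $S'$ and using~\eqref{eq:one}. For the second, apply $\partial'$ to~\eqref{eq:Dform}. Since $S$ and $S'$ commute,
\[
H_\C\,\partial'D_\C=\E_\sigma S\bigl[(\partial'H)(\partial K)+H\,\partial'\partial K-(\partial'H)SD_\C\bigr].
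\]
Apply this to $G\zeta$. The middle term has mean square $\lesssim p^2|\zeta|^2$ because $K$ is regular. In the other two terms, condition on $(\C,\sigma)$. The factor $\partial'H$ contributes $O(p)$. The remaining factor, $\partial K$ or $SD_\C$, contributes another $O(p)$. Since $\|H_\C^{-1}\|\le1$, this proves~\eqref{eq:two}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Applying~\eqref{eq:one} to the columns of $W_j^{1/2}$, placed at subsystem $j$, gives $\E_\mu\tau_j\lesssim p\tr W_j$. In particular, $\bar\tau:=\E_\mu\tau\lesssim p\tr W$. Algorithm~\ref{alg:switch} is a coalitional policy of frequency $\mu$, so the lower bound in~\eqref{eq:main} is Proposition~\ref{prop:lower}.

For the upper bound, substitute $x(k)=Gz(k-1)+w(k-1)$ in~\eqref{eq:law}. This gives
\[
\tilde u(k)=-D_{\C(k)}w(k-1)-O_kz(k-1),\qquad O_k=\out_{\C(k-1)}(D_{\C(k)}G).
\]
The noise $w(k-1)$ has mean zero and is independent of $z(k-1)$ and of the partitions. Hence
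\[
\E|\tilde u(k)|_H^2=\bar\tau+\E|O_kz(k-1)|_H^2 .
\]

Split $z=(x,Kx)+(0,\tilde u)$ at time $k-1$. The state $x(k-1)$ is independent of the pair $(\C(k-1),\C(k))$, so~\eqref{eq:two} applies to the first part. The pair $(\tilde u(k-1),\C(k-1))$ is independent of $\C(k)$, so~\eqref{eq:oneb} applies to the second. Therefore
\[
\E|\tilde u(k)|_H^2\le\bar\tau+C_Lp^2\,\E|x(k-1)|^2+C_Lp\,\E|\tilde u(k-1)|^2 .
\]

Let $\epsilon_T=\max_{k\le T}\E|\tilde u(k)|_H^2$, which is finite. We have $x^+=\Phi x+B\tilde u+w$. By~\eqref{eq:decay} and Minkowski's inequality, $\E|x(k)|^2\lesssim\epsilon_T+\tr W$ for $k\le T$. For $p\le1$ it follows that
\[
\epsilon_T\le\bar\tau+C_Lp^2\tr W+C_Lp\,\epsilon_T .
\]
Choose $p_0\le1$ with $C_Lp_0\le1/2$, and use $\bar\tau\lesssim p\tr W$. With a larger constant, we obtain $\epsilon_T\le\bar\tau+C_Lp^2\tr W$ for every $T$. So the second moments are bounded, and~\eqref{eq:square} gives~\eqref{eq:main}. \qed

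\subsection{Proof of Theorem~\ref{thm:opt}}

\emph{Case (a).} The gains do not depend on the noise, so the static loss under the profile $t$ is $\sum_jt_j\tau_j(\C)$. By the minimax theorem there is a profile $t^*$ with
\[
\min_\C\Bigl[\sum_jt_j^*\tau_j(\C)+J(\C)\Bigr]=M\nu .
\]
Proposition~\ref{prop:lower}, applied with this profile, gives $\mc E^*\ge\nu$.

Let $\mu$ be an optimal lottery. Order the ends of a link so that $k_{ij}\ge\gamma a_{ij}$. By Lemma~\ref{lem:value},
\[
\gamma a_{ij}\Pr\nolimits_\mu(c(i)\ne c(j))\le\E_\mu\tau_j\le\nu .
\]
Thus $p(\mu)\le\nu/\gamma$. Under every profile the total noise variance is at most $LM$, and Algorithm~\ref{alg:switch} is the same. Theorem~\ref{thm:main} gives the upper bound.

\emph{Case (b).} The lower bound follows from Proposition~\ref{prop:lower} and Lemma~\ref{lem:value}. Let $\C^*$ attain $\nu$, and let $\mu$ be the distribution of its image under a uniformly random group element. The Riccati solution is unique, so $P$, $K$, $\tau$ and $k_{ij}$ are invariant under the group. Hence $\E_\mu[\tau+J]=M\nu$.

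Take a link with $k_{ij}\ge\gamma a_{ij}$. The orbit of the ordered pair $(i,j)$ has at least $M/m$ elements. The probability that $\mu$ cuts the link is the fraction of this orbit that $\C^*$ separates. By Lemma~\ref{lem:value}, the number of separated pairs in the orbit is at most $\tau(\C^*)/k_{ij}\le M\nu/(\gamma a_{ij})$. So $p(\mu)\le m\nu/\gamma$, and Theorem~\ref{thm:main} applies again. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Let $\delta\le1/L$. Call weights $\theta_i\in(0,1]$ \emph{slow} if $\theta_i\le e^\delta\theta_j$ whenever $i\sim j$. Write
\[
|x|_\theta^2=\sum_i\theta_i|x_i|^2,\qquad\|\xi\|_\theta^2=\sum_{k\ge0}|\xi(k)|_\theta^2,\qquad V_\theta(z)=\sum_{k,i}\theta_i\ell_i(z_i(k)),
\]
and $\|y\|_\theta^2=\sum_{k,i,j}\theta_i|y_{ij}(k)|^2$. Until $\delta$ is fixed in Step 2, no constant depends on it.

\emph{Step 1: a weighted gain bound.} Consider a solution as in Assumption~\ref{as:safe}. Since $\kappa$ is decentralized, $\xi_i(k)$ depends on $h_j(k-1-r)$ only when $\dist(i,j)\le r$. Set all other data to zero, which is allowed because $0\in\Omega_j$. This gives
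\[
|\xi_i(k)|\le L\sum_{r=0}^ke^{-r/L}\max_{\dist(i,j)\le r}|h_j(k-1-r)| .
\]
For slow weights, the $r$th maximum has squared weighted norm at most $e^{\delta r}L(1+r)^L(|\xi(0)|_\theta^2+\|h\|_\theta^2)$. Taking square roots and summing over $r$ yields
\begin{equation}\label{eq:gain}
\|\xi\|_\theta^2\lesssim|\xi(0)|_\theta^2+\|h\|_\theta^2 .
\end{equation}
By causality the same holds on every finite horizon. Taking $h=0$ and $\theta\equiv1$ shows that $V^*(x)\lesssim|x|^2$ on $\Omega$. By strong convexity, a centralized optimal trajectory $z^*$ exists.

\emph{Step 2: interpolation.} Take any partition, and any slow weights with $(1-\theta_i)b_i\le\delta\theta_i$. Let $(\bar z,y)$ be any feasible point of the problems~\eqref{eq:plan} with finite cost, and apply~\eqref{eq:blend}. Then $\xi(0)=x$. Substituting~\eqref{eq:blend} in~\eqref{eq:sys} gives $\xi^+=A\xi+B\kappa(\xi)+h$, where
\[
h_i=\sum_{j\sim i}\Bigl(\frac{\theta_j}{\theta_i}-1\Bigr)A_{ij}(\xi_j-\bar x_j)+\frac{1-\theta_i}{\theta_i}\sum_{j\notin c(i)}A_{ij}(\bar x_j-y_{ij}).
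\]
Consequently
\[
|h_i|\lesssim\delta\sum_{j\sim i}\bigl(|\xi_j|+|\bar x_j|+|y_{ij}|\bigr),
\]
where $y_{ij}=0$ on uncut links. If $\xi(k)$ satisfies the state constraints, then $|h(k)|_\infty\lesssim\delta$, which is at most $1/L$ for small $\delta$. By induction and Assumption~\ref{as:safe}, $(\xi,\kappa(\xi))$ satisfies the constraints at all times. By convexity, so does $z$.

The same estimate gives $\|h\|_\theta^2\lesssim\delta^2(\|\xi\|_\theta^2+\|\bar x\|_\theta^2+\|y\|_\theta^2)$. Insert this in~\eqref{eq:gain} on a finite horizon, absorb the term in $\xi$, and let the horizon grow. We can now fix $\delta$, depending only on $L$, so that
\[
V_\theta(\xi,\kappa(\xi))\le C_L|x|_\theta^2+\tfrac12V_\theta(\bar z)+\tfrac12\|y\|_\theta^2 .
\]
Convexity of each $\ell_i$ gives $V(z)\le V(\bar z)-V_\theta(\bar z)+V_\theta(\xi,\kappa(\xi))$. Hence
\begin{equation}\label{eq:interp}
V(z)\le V(\bar z)+\tfrac12\|y\|_\theta^2-\tfrac12V_\theta(\bar z)+C_L|x|_\theta^2 .
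\end{equation}

\emph{Step 3: locality of the centralized optimum.} Apply~\eqref{eq:interp} to the grand coalition, with $\bar z=z^*$ and arbitrary slow weights. There is no $y$, and $V(z)\ge V^*(x)$. Therefore
\begin{equation}\label{eq:local}
\|z^*\|_\theta^2\le V_\theta(z^*)\lesssim|x|_\theta^2\qquad\text{for all slow }\theta .
\end{equation}
The weights $\theta_j=e^{-\delta\dist(i,j)}$ give $\sum_k|x_i^*(k)|^2\lesssim e_i(x)$.

\emph{Step 4: the cost.} Let $\C$ differ from the grand coalition. The weights of Section~\ref{sec:hard} are slow and satisfy $(1-\theta_i)b_i\le\delta\theta_i$. The choice $\bar z=z^*$, $y_{ij}=x_j^*$ is feasible in~\eqref{eq:plan}. By~\eqref{eq:local}, the optimal plans therefore satisfy
\[
V(\bar z)+\|y\|_\theta^2\le V^*(x)+C_L\|x^*\|_\theta^2\le V^*(x)+C_L|x|_\theta^2 .
\]
Combining this with~\eqref{eq:interp} and the definition of $\theta$ gives
\[
V(z)-V^*(x)\lesssim|x|_\theta^2\le\delta^{-1}\sum_jb_je_j(x).
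\]
In particular $V(z)\lesssim|x|^2$. For the grand coalition $z=z^*$, and the same conclusions hold.

Finally, $z$ is feasible for the centralized problem, so strong convexity gives $\|z-z^*\|^2\le V(z)-V^*(x)$. Thus
\[
\sum_kJ(\C,x(k))\le2\sum_i\phi_i(c(i))\sum_k|x_i^*(k)|^2+2L\|z-z^*\|^2\lesssim\Psi(\C,x).\qquad\qed
\]

\subsection{Proof of Proposition~\ref{prop:game}}

Accepted moves strictly decrease $\Psi$ on a finite set, so they terminate. Let $\C$ be an equilibrium, let $F\in\mc D$, and write $\psi_i=b_i+\phi_i$. The move by $F$ changes $\psi_i(\C)$ to $\psi_i(\mc D)$ for $i\in F$. For $i\notin F$ it does not increase $\phi_i$, and it increases $b_i$ by at most $\sum_{j\in F}a_{ij}$. Since the move is not accepted,
\[
0\le\sum_{i\in F}e_i\bigl[\psi_i(\mc D)-\psi_i(\C)\bigr]+\sum_{i\notin F}e_i\sum_{j\in F}a_{ij}.
\]
Summing over $F\in\mc D$ gives $\Psi(\C,x)\le\Psi(\mc D,x)+\sum_ie_ib_i(\mc D)\le2\Psi(\mc D,x)$. \qed

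\subsection{Proof of Proposition~\ref{prop:torus}}

\emph{The static problem.} Let $|c|<n$. Every axis-parallel cycle that meets $c$ contains at least two links leaving $c$. The $d$ coordinate projections of $c$ have sizes whose product is at least $|c|^{d-1}$ \citep{LW49}. By the arithmetic--geometric mean inequality, at least $2d|c|^{1-1/d}$ links leave $c$. Charge half of each cut link to each side. The static cost per member of $c$ is then at least
\[
da^2|c|^{-1/d}+\rho(|c|-1)\ge\nu_0-\rho .
\]
If $|c|\ge n$, the cost per member is at least $\rho(n-1)\ge1$, which exceeds $\nu_0$ for small $\rho$. Hence $\nu\ge\nu_0-\rho$.

Conversely, boxes of side at most $s=\lceil(a^2/\rho)^{1/(d+1)}\rceil$ give
\[
\nu\le da^2(1/s+1/n)+\rho s^d=\nu_0+O(\rho^{2/(d+1)}).
\]
Case (b) of Theorem~\ref{thm:opt} applies with $m=1$ and $\gamma=a/4$. This proves the first claim.

\emph{Dwell time.} Condition on the seed, which fixes the partitions. Suppose that $\C(k)=\C(k-1)=\C$. A coalition $c\in\C$ then knows at most the history up to time $k-2$, together with $x_c(k-1)$ and $x_c(k)$.

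Let $\Gamma$ be the adjacency matrix between $c$ and its complement. Put $f=\Gamma\omega(k-2)$ and $f'=\Gamma\omega(k-1)$. These vectors are independent and Gaussian, with covariance $\Sigma=\Gamma\Gamma^\top\preceq(2d)^2I$. The trace of $\Sigma$ is the number of links leaving $c$. Up to known terms,
\[
(Kx(k))_c=\tfrac a2(\alpha f+f').
\]
The only information about this vector is $af-\eta_c(k-1)$, which is contained in $r_c(k)$. The conditional covariance of $f$ is thus $\Sigma(I+\Sigma/(2d)^2)^{-1}\succeq\Sigma/2$. Since $H=2I$, summing over the coalitions gives
\[
\E|\tilde u(k)|_H^2\ge(1+\alpha^2/2)\,\tau(\C).
\]

This holds for at least half of the steps of each holding period. On the remaining steps the bound $\tau(\C)$ holds, by the proof of Proposition~\ref{prop:lower}. By~\eqref{eq:liminf}, $\mc E\ge\min_\C[(1+\alpha^2/4)\tau(\C)+J(\C)]$. The static lower bound above, with $a^2$ replaced by $(1+\alpha^2/4)a^2$, completes the proof. \qed

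\end{document}
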